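# A $\sqrt{\log N}$ LAW FOR A SAFEGUARDED PRIMAL-DUAL NEWTON METHOD IN GAUSS-TV IMAGE DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible primal-dual Newton method of Hintermüller and Stadler for Gauss-TV (Huber) denoising is studied on periodic images with $N$ pixels and independent Gaussian noise. The pixel size, the noise level, and the model parameters $\alpha,\gamma$ are fixed. Full Newton steps are taken, each followed by a fixed number $M\ge0$ of gradient steps. If $M$ exceeds a threshold depending only on $\alpha/\gamma$, then, starting from zero or from a linear smoothing of the data, the mean square error after $k$ iterations is at most $Ce^{-ck^2}$ uniformly in $N$. Moreover, with high probability the active set is identified after $O(\sqrt{\log N})$ iterations. For $\alpha/\gamma\le1/72$ this also holds with $M=0$, that is, for the original method. For the zero initial guess, lower bounds of the same orders are proved for all $\alpha,\gamma>0$ and all $M\ge0$.

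**Key words.** semismooth Newton methods, image restoration, total bounded variation, active set identification, smoothed analysis

**AMS subject classifications.** 94A08, 49M15, 65K05, 68Q87

## 1. Introduction

Newton-type methods are among the most effective solvers for total variation (TV) denoising [13]. Building on the primal-dual linearization of [2], Hintermüller and Stadler [8] devised a semismooth Newton method for the Gauss-TV, or Huber, model. With unit pixel size, the discrete denoising problem reads

$$(\mathcal P_\gamma)\qquad \min_u\ \frac12\sum_x|u(x)-z(x)|^2+\alpha\sum_x\phi_\gamma(\nabla u(x)),$$

where $\phi_\gamma(g)=|g|^2/(2\gamma)$ for $|g|<\gamma$ and $\phi_\gamma(g)=|g|-\gamma/2$ otherwise. The pixels with $|\nabla u|\ge\gamma$ form the *active set*. The dual iterates may be infeasible and are projected only when the system matrix is assembled.

The available theory of fast convergence is local. Superlinear convergence holds near the solution [7, 8, 12], in a neighborhood that depends on the data. In a large noisy image some gradients of the solution come very close to the kink $|g|=\gamma$, and one may expect this neighborhood to shrink as the image grows. Nevertheless, [8, section 5.1.1] reports 11, 12, and 11 iterations for noisy images with $128^2$, $256^2$, and $512^2$ pixels.

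Such stability is usually explained by a mesh-independence principle [9]. For TV problems the underlying function space argument is obstructed by a norm gap, as discussed in the recent work [1], where local superlinear convergence of a related method is proved for a fixed discretization. For obstacle-type problems, iteration counts can indeed grow under mesh refinement [10]. Global linear rates independent of the dimension are known for safeguarded semismooth Newton methods; see, e.g., [5]. Combined with a probabilistic bound on the distance to degeneracy, as in the smoothed analysis of termination [14], a linear rate leads to identification of the active set after $O(\log N)$ iterations. This argument does not distinguish Newton's method from gradient descent.

In this paper we ask how the iteration count actually depends on the size of a noisy image. We consider periodic $n\times n$ images, $n\ge3$, with $N=n^2$ pixels and data

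$$z=f+\sigma\xi. \tag{1.1}$$

Here $f$ is an arbitrary deterministic image with values in $[0,1]$, and the $\xi(x)$ are independent standard Gaussian variables. The numbers $\alpha,\gamma,\sigma>0$ are fixed as $N$ grows. We take full Newton steps with exact linear solves. As a safeguard, each step is followed by $M\ge0$ gradient steps; a similar interleaving is used in [11]. The choice $M=0$ gives the algorithm of [8, section 3.2]. We prove the following.

- Let $M\ge C_0(1+\alpha/\gamma)\log(2+\alpha/\gamma)$ with an absolute constant $C_0$, or let $M=0$ and $\alpha/\gamma\le1/72$. Start from zero or from a linear smoothing of $z$. Then the mean square error after $k$ iterations is at most $Ce^{-ck^2}$, and with high probability the active set is correct after $C\sqrt{\log N}$ iterations (Theorem 3.3).
- Let $\alpha$, $\gamma$, and $M\ge0$ be arbitrary, and start from zero. Then the mean square error is at least $e^{-Ck^2}$ for $1\le k\le cn$. With high probability, the active set is wrong in each of the first $c\sqrt{\log N}$ iterations, and the maximal error decreases at most linearly during this phase (Theorem 4.3).

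Where both results apply, identification takes $\Theta(\sqrt{\log N})$ iterations. The convergence that is uniform in $N$ is then superlinear, but of no order greater than one. We are not aware of earlier bounds of this kind for a semismooth Newton method. For the related policy iteration on general Markov decision processes, even superpolynomial lower bounds survive perturbation of the data [3].

The mechanism is as follows. Call the distance of a gradient of the solution from the kink the *margin* of the pixel. Up to quadratic terms, a misclassified pixel produces an error proportional to its margin, and it is classified correctly once the error falls below this margin. To delay the method for $k$ steps, an image therefore needs about $k$ nearby pixels with geometrically decreasing margins. Such a configuration has probability $e^{-\Theta(k^2)}$. The elimination of one index at a time resembles the analysis of policy iteration with a fixed discount factor [6, 16]. Here it is localized by the exponential decay of inverses of band matrices [4] and combined with an anticoncentration bound in the spirit of Wegner's estimate [15].

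Section 2 states the algorithm and derives its error recursion. The upper and lower bounds are proved in sections 3 and 4, and section 5 discusses their scope. One deterministic proof is deferred to Appendix A.

We use the following notation. Images are identified with $n$-periodic functions on $\mathbb Z^2$, and

$$\nabla u(x)=\big(u(x+\mathbf e_1)-u(x),\ u(x+\mathbf e_2)-u(x)\big)^\top.$$

For lattice points, $|x|$ is the maximum norm. For vectors in $\mathbb R^2$ and $2\times2$ matrices, $|\cdot|$ is the Euclidean and the spectral norm, respectively. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of an image are taken over one period. The *stencil* of $x$ is $\{x,x+\mathbf e_1,x+\mathbf e_2\}$. Unless stated otherwise, $c,C>0$ depend only on $\alpha,\gamma,\sigma,M$.

## 2. The algorithm and its error recursion

Dividing $u,z,f,\sigma$ by $\gamma$ and the dual variable by $\alpha$, we may replace $(\alpha,\gamma)$ by $(\kappa,1)$, where $\kappa:=\alpha/\gamma$. We set

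$$\tau:=(1+8\kappa)^{-1},\qquad L:=1+16\kappa,\qquad a:=(10L)^{-2}.$$

Let $P(g):=g/\max(1,|g|)$ be the projection onto the unit disc. The gradient of the objective is

$$F(u):=u-z+\kappa\nabla^\top P(\nabla u).$$

We denote its zero by $\bar u=U(z)$ and put

$$\bar g:=\nabla\bar u,\qquad \bar p:=P(\bar g),\qquad \bar{\mathcal A}:=\{|\bar g|\ge1\},\qquad \delta:=\big||\bar g|-1\big|.$$

Thus $\delta(x)$ is the margin of the pixel $x$. Since $|\bar p|\le1$,

$$\|U(z)-z\|_\infty\le4\kappa. \tag{2.1}$$

Averaging the Jacobian of $P$ along segments shows that, for any two images $u,u'$,

$$F(u)-F(u')=(I+\kappa\nabla^\top B\nabla)(u-u') \tag{2.2}$$

with symmetric matrices $0\le B(x)\le I$. As $\nabla^\top\nabla\le8I$, the operator in (2.2) has its $\ell^2$-spectrum in $[1,1/\tau]$.

**2.1. Algorithm.** For $g,p\in\mathbb R^2$ define

$$A(g,p):=\begin{cases}I&\text{if }|g|<1,\\ |g|^{-1}\big(I-p\,g^\top/|g|\big)&\text{if }|g|\ge1.\end{cases}$$

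If $|p|\le1$, then $|A(g,p)|\le2$ and the symmetric part of $A(g,p)$ is positive semidefinite; compare [8, Lemma 3.3]. Let $S(u):=u-\tau F(u)$ denote a gradient step.

ALGORITHM.

1. Choose $u_0$, and set $p_0:=0$ and $k:=0$.
2. Set $g_k:=\nabla u_k$, $\mathcal A_k:=\{|g_k|\ge1\}$, and $A_k:=A(g_k,P(p_k))$.
3. With $H_k:=I+\kappa\nabla^\top A_k\nabla$, compute $w_k:=u_k-H_k^{-1}F(u_k)$.
4. Set $p_{k+1}:=P(g_k)+A(g_k,p_k)\nabla(w_k-u_k)$.
5. Set $u_{k+1}:=S^M(w_k)$, increase $k$ by one, and return to step 2.

Steps 2–4 are the Newton step of [8] for $r=2$, $\mu=0$, and $K=\mathrm{id}$. Step 5 costs $O(MN)$ operations. The pixels of the symmetric difference $\mathcal A_k\triangle\bar{\mathcal A}$ are called *misclassified*. The *identification time* is

$$k_{\rm id}:=\inf\{k:\ \mathcal A_j=\bar{\mathcal A}\text{ for all }j\ge k\}.$$

**2.2. The linearization defect.** We introduce the pixelwise quantities

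$$\varepsilon_k:=|g_k-\bar g|,\quad d_k:=|p_k-\bar p|,\quad h_k:=\nabla(w_k-\bar u),\quad r_k:=P(g_k)+A_k(\bar g-g_k)-\bar p.$$

At a misclassified pixel we have $\delta\le\varepsilon_k$. Step 3 and $F(\bar u)=0$ yield

$$H_k(w_k-\bar u)=-\kappa\nabla^\top r_k. \tag{2.3}$$

LEMMA 2.1. *Outside $\mathcal A_k$ we have $r_k=\bar g-\bar p$. Moreover, at every pixel,*

$$|r_k|\le2\varepsilon_k, \tag{2.4a}$$

$$|r_k|\le\delta\,\mathbf 1_{\mathcal A_k\triangle\bar{\mathcal A}}+(d_k+\varepsilon_k)\varepsilon_k, \tag{2.4b}$$

$$d_{k+1}\le|r_k|+2|h_k|+\mathbf 1_{\mathcal A_k}d_k(\varepsilon_k+|h_k|). \tag{2.4c}$$

*Proof.* Outside $\mathcal A_k$ we have $P(g_k)=g_k$ and $A_k=I$. Hence $r_k=\bar g-\bar p$ and $|r_k|=\delta\mathbf 1_{\bar{\mathcal A}}\le\varepsilon_k$.

On $\mathcal A_k$ put $m=|g_k|\ge1$, $\nu=g_k/m$, $\hat p=P(p_k)$, and $\bar m=\max(1,|\bar g|)$. Using $A_kg_k=\nu-\hat p$ and $\bar g=\bar m\bar p$, we find

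$$\begin{aligned}m\,r_k&=\hat p\,\nu^\top(g_k-\bar g)+(\bar m-m)\bar p\\&=(\hat p-\bar p)\,\nu^\top(g_k-\bar g)+(\bar m-\nu^\top\bar g)\bar p.\end{aligned}$$

The first line gives (2.4a). The second gives (2.4b), because

$$|\hat p-\bar p|\le d_k,\qquad \bar m-|\bar g|=\delta(1-\mathbf 1_{\bar{\mathcal A}}),\qquad 0\le2m(|\bar g|-\nu^\top\bar g)\le\varepsilon_k^2.$$

Finally,

$$p_{k+1}-\bar p=r_k+A_kh_k+\big(A(g_k,p_k)-A_k\big)(h_k+\bar g-g_k).$$

The matrix difference vanishes outside $\mathcal A_k$. On $\mathcal A_k$ its norm is at most $|p_k-P(p_k)|\le d_k$. This proves (2.4c). ∎

**2.3. Locality.** A function $\omega:\mathbb Z^2\to[0,\infty)$, not necessarily periodic, is called a *weight* if

$$\omega(x)\le e^{a|x-y|}\omega(y)\quad\text{for all }x,y.$$

Nonnegative constants and sums of weights are weights.

LEMMA 2.2. *Let $\omega$ be a weight.*

(a) *Let $H=I+\kappa\nabla^\top A\nabla$, where each $A(x)$ has norm at most $2$ and a positive semidefinite symmetric part. Then $H$ is invertible on $\ell^\infty(\mathbb Z^2)$, and $|v|\le\omega$ implies $|H^{-1}v|\le128L^2\omega$.*

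(b) *If $|u-\bar u|\le\omega$, then $|S^m(u)-\bar u|\le(2m+1)e^{-\tau m/2}\omega$ for all $m\ge0$.*

*Proof.* Let $T_1,\dots,T_m$ be linear operators of $\ell^2(\mathbb Z^2)$-norm at most $\theta$ that couple only points at distance at most one. The value $T_m\cdots T_1v(x)$ depends only on the $(2m+1)^2$ values $v(y)$ with $|y-x|\le m$. Therefore $|v|\le\omega$ implies

$$|T_m\cdots T_1v|\le(2m+1)(\theta e^a)^m\omega. \tag{2.5}$$

By (2.2), this applies to the gradient steps with $\theta=1-\tau$. Since $a\le\tau/2$, assertion (b) follows.

In (a) we have $\langle Hv,v\rangle\ge\langle v,v\rangle$ and $\|H\|\le L$ on $\ell^2(\mathbb Z^2)$. Thus $T:=I-L^{-2}H$ has norm at most $(1-L^{-2})^{1/2}$. By (2.5), the series $L^{-2}\sum_mT^m$ converges on $\ell^\infty(\mathbb Z^2)$ and inverts $H$. It remains to note that

$$L^{-2}\sum_{m\ge0}(2m+1)e^{-m/(4L^2)}\le128L^2.\qquad∎$$

The upper bounds require the following condition:

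$$\text{(G)}\qquad M=0\ \text{ and }\ \kappa\le\tfrac1{72},\qquad\text{or}\qquad 6144\,\kappa L^2(2M+1)e^{-\tau M/2}\le1.$$

The second alternative holds for all $M\ge C_0(1+\kappa)\log(2+\kappa)$, with an absolute constant $C_0$.

COROLLARY 2.3. *There is $C_1\ge1$, depending only on $\kappa$ and $M$, such that $|r_k|\le\omega$ for a weight $\omega$ implies*

$$|S^m(w_k)-\bar u|+|\nabla(S^m(w_k)-\bar u)|\le C_1\omega,\qquad0\le m\le M. \tag{2.6}$$

*If* (G) *holds, then in addition $\varepsilon_{k+1}\le\omega/4$.*

*Proof.* The operators $\nabla^\top$ and $\nabla$ enlarge a bound by a weight by factors of at most $4e^a$ and $2\sqrt2e^a$. The product of these factors is less than $12$. Hence (2.3) and Lemma 2.2 give (2.6) and

$$\varepsilon_{k+1}\le1536\,\kappa L^2(2M+1)e^{-\tau M/2}\omega.$$

This settles the second alternative in (G). For the first, let $\theta$ be the smallest constant with $|h_k|\le\theta\omega$. From $h_k=-\kappa\nabla\nabla^\top(r_k+A_kh_k)$ we obtain $\theta\le12\kappa(1+2\theta)$, and so $\theta\le1/4$. ∎

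REMARK 2.4. If $\mathcal A_k=\bar{\mathcal A}$, then (2.4) and (2.6) with constant weights yield

$$\|\varepsilon_{k+1}\|_\infty+\|d_{k+1}\|_\infty\le C\big(\|\varepsilon_k\|_\infty+\|d_k\|_\infty\big)^2.$$

Thus from $k_{\rm id}$ on, the usual quadratic estimate holds with a constant independent of $N$.

## 3. Upper bounds

**3.1. Distribution of the margins.** The margins depend on all of the noise in a nonlinear way. Their joint distribution can nevertheless be controlled by monotonicity.

LEMMA 3.1. *Let $V$ be a subspace of $\mathbb R^N$ with orthogonal projection $\Pi$, and let $z^\perp\in V^\perp$. Then $\Theta(v):=\Pi U(z^\perp+v)$ is a bijection of $V$, and for Borel sets $E\subset V$,*

$$\operatorname{vol}E\le\operatorname{vol}\Theta^{-1}(E)\le\tau^{-\dim V}\operatorname{vol}E.$$

*Proof.* By (2.2), $U(z)-U(z')$ is obtained from $z-z'$ by a symmetric matrix with spectrum in $[\tau,1]$. Hence $\Theta$ is $1$-Lipschitz and strongly monotone with constant $\tau$. It is therefore bijective with a $\tau^{-1}$-Lipschitz inverse. ∎

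LEMMA 3.2. *Let $0<t\le1$ and $\ell\ge1$. The probability that at least $\ell$ out of $q$ given pixels have margin at most $t$ does not exceed $(Cqt)^{\lceil\ell/7\rceil}$.*

*Proof.* Let $y_1,\dots,y_m$ have disjoint stencils. Let $V$ be the $2m$-dimensional space of images that are supported on these stencils and have mean zero on each. Conditioning on the component of $z$ in $V^\perp$ and applying Lemma 3.1, we see that $\Pi\bar u$ has a density bounded by $(2\pi\tau^2\sigma^2)^{-m}$.

The vector $(\bar g(y_i))_{i\le m}$ is the image of $\Pi\bar u$ under a linear map with Jacobian $3^{m/2}$. Its density therefore obeys the same bound. Since the annulus $\{||g|-1|\le t\}$ has area $4\pi t$,

$$\mathbb P\big(\delta(y_i)\le t\text{ for all }i\big)\le\big(2t/(\tau\sigma)^2\big)^m.$$

Each stencil meets at most six others. Thus any $\ell$ pixels contain $m=\lceil\ell/7\rceil$ pixels with disjoint stencils. A union bound over at most $q^m$ choices ends the proof. ∎

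**3.2. Convergence analysis.** We admit initial guesses $u_0=Wz$, where $W$ is a deterministic matrix whose absolute row sums are at most one. This includes zero, the data themselves, and averaging filters.

THEOREM 3.3. *Assume* (1.1) *and* (G), *and let $u_0=Wz$. Then, for all $n\ge3$, all $k\ge0$, and every pixel $x$,*

$$\mathbb E|u_k(x)-\bar u(x)|^2+\mathbb P(x\in\mathcal A_k\triangle\bar{\mathcal A})\le Ce^{-ck^2}. \tag{3.1}$$

*Moreover, $\mathbb P(k_{\rm id}>k)\le CNe^{-ck^2}$.*

*Proof.* The main task is to show that

$$\mathbb P\big(\varepsilon_k(x)>e^{-ck^2}\big)\le Ce^{-ck^2}. \tag{3.2}$$

We may assume that $x=0$ and that $k$ is large, in particular $k\ge2/a$. Put

$$\ell:=\lfloor k/4\rfloor,\qquad t:=2^{-\ell/2},\qquad Q_j:=\{y:|y|\le(k-j)k^2\}\quad(0\le j\le k).$$

Consider the following two events:

(i) $\varepsilon_0(y)\le k+|y|$ for all $y\in\mathbb Z^2$;

(ii) fewer than $\ell$ pixels of $Q_0$, counted modulo $n$, have margin at most $t$.

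The entries of $u_0-z$ are Gaussian with bounded means and variances. With (2.1) this gives

$$\mathbb P(\varepsilon_0(y)>s)\le Ce^{-cs^2}\quad\text{for }s\ge0. \tag{3.3}$$

Hence (i) fails with probability at most $Ce^{-ck^2}$. By Lemma 3.2, (ii) fails with probability at most $(Ck^6t)^{\lceil\ell/7\rceil}\le e^{-ck^2}$. From now on we assume (i) and (ii).

*Step 1: the initial phase.* The function $k+|y|$ is a weight. By (2.4a), Corollary 2.3, and induction,

$$\varepsilon_j(y)\le2^{-j}(k+|y|),\qquad|h_j(y)|\le C2^{-j}(k+|y|). \tag{3.4}$$

On $Q_0$, (2.4c) now gives $d_{j+1}\le Ck^32^{-j}(1+d_j)$. Since $d_0\le1$,

$$1+d_j\le2\prod_{i\ge0}(1+Ck^32^{-i})\le e^{C\log^2k}.$$

Inserting this bound into the recursion, we obtain for large $k$

$$d_j+\varepsilon_j\le t\quad\text{on }Q_0,\qquad j\ge\ell. \tag{3.5}$$

*Step 2: a scalar recursion.* Let $E_j:=\max_{Q_j}\varepsilon_j$ and $\rho_j:=\max_{Q_j}|r_j|$. By (2.4a) and (3.4), $|r_j|$ is bounded on $\mathbb Z^2$ by the weight

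$$\rho_j+2(k+|y|)\exp\Big(\frac a2\big(|y|-(k-j)k^2\big)\Big).$$

With $\zeta:=4k^3e^{-ak^2/2}$, Corollary 2.3 and (2.4a) imply

$$E_{j+1}\le\tfrac14(\rho_j+\zeta),\qquad\rho_j\le2E_j. \tag{3.6}$$

Let $\delta_j^*$ be the largest margin in $Q_0$ that does not exceed $E_j$, and put $\delta_j^*=0$ if there is none. Every pixel of $Q_j$ that is misclassified in iteration $j$ has margin at most $\delta_j^*$. Thus (2.4b) and (3.5) yield

$$\rho_j\le\delta_j^*+tE_j,\qquad j\ge\ell. \tag{3.7}$$

*Step 3: counting slow steps.* If $E_j\le\zeta$ for some $j\le k$, then $E_k\le\zeta$ by (3.6). Otherwise (3.6) gives $E_{j+1}\le\rho_j/3\le\frac23E_j$ for all $j<k$. For $\ell\le j<k$ we then distinguish two cases in (3.7).

- If $\delta_j^*\le tE_j$, then $E_{j+1}\le tE_j$.
- If $\delta_j^*>tE_j$, then $E_{j+1}<\delta_j^*\le E_j\le t$.

The intervals $(E_{j+1},E_j]$ are disjoint, so different occurrences of the second case involve different pixels. By (ii), it occurs fewer than $\ell$ times. As $k-\ell\ge3\ell$, the first case occurs at least $2\ell$ times, and $E_k\le t^{2\ell}=2^{-\ell^2}$.

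Since $E_k=\varepsilon_k(0)$, we have shown $\varepsilon_k(0)\le\max(\zeta,2^{-\ell^2})$. This proves (3.2).

*Step 4: conclusion.* A misclassified pixel satisfies $\delta\le\varepsilon_k$. Hence (3.2) and Lemma 3.2 with $q=\ell=1$ give the probability bound in (3.1). Summing it over all pixels and all iterations $j\ge k$ gives the bound for $k_{\rm id}$.

For the mean square error, observe that $\varepsilon_k^\sharp(x):=\sup_ye^{-a|x-y|}\varepsilon_k(y)$ is a weight that majorizes $\varepsilon_k$. By (2.4a) and Corollary 2.3, we have $\varepsilon_k\le\varepsilon_0^\sharp$. The fourth moment of $\varepsilon_0^\sharp(x)$ is bounded because of (3.3). The Cauchy–Schwarz inequality and (3.2) therefore give $\mathbb E\,\varepsilon_k(x)^2\le Ce^{-ck^2}$. Finally, $|u_{k+1}-\bar u|\le2C_1\varepsilon_k^\sharp$ by (2.6), whence

$$\mathbb E|u_{k+1}(x)-\bar u(x)|^2\le C\sum_ye^{-2a|x-y|}\,\mathbb E\,\varepsilon_k(y)^2\le Ce^{-ck^2}.$$

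For $u_0$, the required bound follows from (2.1). ∎

## 4. Lower bounds

In this section $\kappa>0$ and $M\ge0$ are arbitrary, and $u_0=0$. The first Newton iterate is then the linear smoothing $(H^\circ)^{-1}z$, where $H^\circ:=I+\kappa\nabla^\top\nabla$. We construct a chain of barely active pixels in which the misclassification of one member causes the misclassification of the next.

**4.1. Chains of nearly degenerate pixels.** Let $\nu:=(1,1)^\top/\sqrt2$. For $x\in\mathbb Z^2$, let $b^x$ be the finitely supported function with $\langle b^x,v\rangle=\nu^\top\nabla v(x)$ for all $v$. The interaction between two pixels is described by

$$\Gamma(x):=\kappa\langle b^x,(H^\circ)^{-1}b^0\rangle.$$

By Lemma 2.2, $\Gamma$ decays exponentially. Its Fourier transform is

$$\hat\Gamma(\vartheta)=\frac{\frac\kappa2|e^{i\vartheta_1}+e^{i\vartheta_2}-2|^2}{1+\kappa|e^{i\vartheta_1}-1|^2+\kappa|e^{i\vartheta_2}-1|^2}\in[0,1),$$

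so $0\le\Gamma(0)<1$. On the diagonal, $\hat\Gamma$ equals $1-(1+4\kappa(1-\cos\vartheta_1))^{-1}$, which is not a trigonometric polynomial. Thus $\Gamma$ has infinite support.

Fix $\varrho\ge M+4$ such that

$$\sum_{|x|\ge\varrho}|\Gamma(x)|\le\tfrac14(1-\Gamma(0)), \tag{4.1}$$

and let $x_*$ maximize $|\Gamma|$ on $\{|x|\ge\varrho\}$. We put

$$\beta:=|\Gamma(x_*)|>0,\qquad s:=\operatorname{sign}\Gamma(x_*),\qquad x_j:=jx_*,\qquad\nu_j:=s^j\nu.$$

Let $\eta>0$, let $K,R\ge1$ be integers, and set $Q:=\{|y|\le R\}$. We say that the solution has a *chain of length $K$* at the origin if the following conditions hold:

(C1) $\frac12\eta^{j+4}\le|\bar g(x_j)|-1\le2\eta^{j+4}$ and $|\bar g(x_j)-\nu_j|\le\eta$ for $0\le j\le K$;

(C2) $|\bar g(y)|\le0.9$ for all other $y\in Q$;

(C3) $|\bar g(y)|\le e^{a|y|/2}$ for all $y\notin Q$.

Condition (C3) is only a growth restriction. In particular, we do not assume that the iteration converges outside $Q$. The next lemma is proved in Appendix A.

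LEMMA 4.1. *There are $\eta\in(0,1/50]$ and $\Lambda_0$, depending only on $\kappa$ and $M$, with the following property. If* (C1)–(C3) *hold with $R\ge\Lambda_0K$, then for every $k\le K$ there is $j\le k$ with $x_j\in\bar{\mathcal A}\setminus\mathcal A_k$.*

At such a pixel $\varepsilon_k\ge\delta\ge\eta^{k+4}/2$. Consequently,

$$|u_k-\bar u|\ge\eta^{k+4}/6\quad\text{at some point of the stencil of }x_j. \tag{4.2}$$

**4.2. Probability of a chain.** We fix $\eta$ as in Lemma 4.1. Let $R=\Lambda K$ with a sufficiently large integer constant $\Lambda\ge\Lambda_0$, and set $Q':=\{|y|\le2R\}$.

LEMMA 4.2. *Let $n>4R$. There is an event $\mathcal B$, depending only on $z|_{Q'}$, with $\mathbb P(\mathcal B)\ge e^{-CK^2}$, such that* (C1)–(C3) *hold whenever $\mathcal B$ occurs and*

$$|z(y)|\le|y|^2\quad\text{for all }y\notin Q'+n\mathbb Z^2. \tag{4.3}$$

*Proof.* The function $u^\circ:=-2^{-1/2}\sum_{j=0}^Ks^j\mathbf 1_{\{x_j\}}$ satisfies $\nabla u^\circ(x_j)=\nu_j$, and $|\nabla u^\circ|\le2^{-1/2}$ elsewhere. Let $\mathcal U$ be the set of all $u\in\mathbb R^{Q'}$ such that

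$$\eta^{j+4}\le|\nabla u(x_j)|-1\le\tfrac32\eta^{j+4},\qquad|\nabla u(x_j)-\nu_j|\le\eta/2\qquad(0\le j\le K),$$

and $|u-u^\circ|\le1/100$ at all points other than the $x_j+\mathbf e_1$ and $x_j+\mathbf e_2$.

Every $u\in\mathcal U$ satisfies $|u-u^\circ|\le1/50$ on $Q'$. Hence $|\nabla u|\le0.8$ at the points of $Q$ off the chain. The conditions on $\nabla u(x_j)$ describe a planar set of area at least $\eta^{j+5}/4$. Thus

$$\operatorname{vol}\mathcal U\ge50^{-(4R+1)^2}\prod_{j=0}^K\frac{\eta^{j+5}}4\ge e^{-CK^2}.$$

Let $z'$ be the periodic image that equals $z$ on $Q'$ and vanishes at the remaining pixels. Define $\mathcal B:=\{U(z')|_{Q'}\in\mathcal U\}$. By Lemma 3.1, the corresponding set of values $z|_{Q'}$ has volume at least $\operatorname{vol}\mathcal U$. By (2.1), it lies in the cube $[-1-4\kappa,1+4\kappa]^{Q'}$, where the density of $z|_{Q'}$ is at least $e^{-CK^2}$. This proves the bound on $\mathbb P(\mathcal B)$.

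Now assume $\mathcal B$ and (4.3). In the rest of the proof $C$ does not depend on $\Lambda$. We have

$$|z-z'|(y)\le|y|^2\mathbf 1_{\{|y|>2R\}}\le Ce^{a(|y|-3R/2)}.$$

By (2.2) and Lemma 2.2(a), it follows that $|\bar g-\nabla U(z')|\le Ce^{-aR/2}$ on $Q$. For large $\Lambda$ this is at most $\eta^{K+4}/2$, which gives (C1) and (C2). Finally, (2.1) yields $|\bar g(y)|\le C(1+|y|^2)$, and (C3) follows for large $\Lambda$. ∎

THEOREM 4.3. *Assume* (1.1). *Let $\alpha,\gamma>0$ and $M\ge0$ be arbitrary, and let $u_0=0$.*

(a) *For $1\le k\le cn$,*

$$\frac1N\mathbb E\|u_k-\bar u\|_2^2\ge e^{-Ck^2}\qquad\text{and}\qquad\frac1N\mathbb E\,\#(\mathcal A_k\triangle\bar{\mathcal A})\ge e^{-Ck^2}.$$

(b) *For sufficiently large $N$, with probability at least $1-1/N$,*

$$\mathcal A_k\ne\bar{\mathcal A}\quad\text{and}\quad\|u_k-\bar u\|_\infty\ge e^{-C(k+1)}\qquad\text{for all }0\le k\le c\sqrt{\log N}.$$

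*Proof.* Lemmas 4.1 and 4.2 apply with the origin moved to any pixel. If $n>4R$, the image contains at least $cN/K^2$ disjoint translates of $Q'$.

For (a), take $K=k$. The event (4.3) is independent of $\mathcal B$, and for large $\Lambda$ it has probability at least $1/2$. Each translate therefore carries a chain with probability at least $\frac12e^{-Ck^2}$. Summing the contributions given by Lemma 4.1 and (4.2) proves (a).

For (b), take $K=\lfloor c\sqrt{\log N}\rfloor$ with $c$ so small that $\mathbb P(\mathcal B)\ge N^{-1/2}$. The events $\mathcal B$ of disjoint translates are independent. The probability that none occurs is thus at most $\exp(-c'\sqrt N/\log N)$ for some $c'>0$. Furthermore,

$$\mathbb P(\|z\|_\infty>R^2)\le CNe^{-c'\log^2N},$$

and $\|z\|_\infty\le R^2$ implies (4.3) for all translates. For large $N$, a chain of length $K$ therefore exists with probability at least $1-1/N$. Lemma 4.1 and (4.2) give the assertion. ∎

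By (2.2), the residual $\|F(u)\|_2$ lies between $\|u-\bar u\|_2$ and $\tau^{-1}\|u-\bar u\|_2$. The two theorems thus combine as follows.

COROLLARY 4.4. *Assume* (1.1) *and* (G), *and let $u_0=0$. For sufficiently large $N$, with probability at least $1-2/N$,*

$$c\sqrt{\log N}\le k_{\rm id}\le C\sqrt{\log N}.$$

*Moreover, for $1\le k\le cn$,*

$$e^{-Ck^2}\le\frac1N\mathbb E\|F(u_k)\|_2^2\le Ce^{-ck^2}.$$

## 5. Discussion

*Dependence on the tolerance.* In the setting of Corollary 4.4, the number of iterations needed to make the expected mean square residual at most $\mathrm{tol}^2$ for all image sizes is $\Theta(\sqrt{\log(1/\mathrm{tol})})$. A uniformly quadratic rate would give $\log\log(1/\mathrm{tol})$. For the zero initial guess and any parameters, Theorem 4.3 excludes every bound of the form $C\theta^{q^k}$, with $\theta<1<q$, that is uniform in $N$.

*Role of the noise.* In Lemma 4.2 one may take $K$ proportional to $n$, choose $z|_{Q'}$ according to $\mathcal B$, and set $z=0$ elsewhere. For every $\kappa$ and $M$ this produces uniformly bounded data for which the iteration started from zero has $k_{\rm id}\ge c\sqrt N$. Randomness is therefore essential in Theorem 3.3.

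*Role of the safeguard.* Gradient steps alone converge only linearly in general, since they multiply the mean value of the error by $1-\tau$. In the proof they serve only to provide the factor $1/4$ in Corollary 2.3.

For $M=0$ and $\kappa\le1/72$, the results also cover the Armijo globalization used in [8]. Indeed, the Newton direction $v$ satisfies $\langle F(u_k),v\rangle\le-\|v\|_2^2$. Hence the full step changes the objective by at most

$$\langle F(u_k),v\rangle+\tfrac12(1+8\kappa)\|v\|_2^2\le\tfrac49\langle F(u_k),v\rangle,$$

and it is accepted for every Armijo constant up to $4/9$.

*What remains open.* The image experiments in [8] use $M=0$, inexact solves, and ratios $\alpha/\gamma$ far above $1/72$. For the original full-step method with such ratios we have proved only the lower bound, and only for the zero initial guess. We do not know whether the upper bound holds in that range with a line search in place of step 5.

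The data in [8, Table 5.2], which prompted the question, are suggestive. In iterations 5–11 the numbers of dually infeasible pixels are

$$50246,\quad40267,\quad18641,\quad5346,\quad878,\quad73,\quad6,$$

with successive quotients $0.80$, $0.46$, $0.29$, $0.16$, $0.083$, $0.082$. Except for the last, these decrease by a roughly constant factor, as they would under a law $e^{-ck^2}$. This observation is not a consequence of our theorems.

## Appendix A. Proof of Lemma 4.1

Here $C$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $M$. We first choose $\eta$ small in terms of these constants, and then $\Lambda_0$ large.

Write $\delta_j:=\delta(x_j)$ and $b_j:=s^jb^{x_j}$. By (C1),

$$\delta_j\le2\eta^4,\qquad\delta_i\le4\eta\delta_j\ \ (i>j),\qquad\delta_j\le4\eta^{-1}\delta_i\ \ (i\le j+1). \tag{A.1}$$

The influence of the exterior of $Q$ is measured by the weights

$$\omega_k(y):=(20C_1)^ke^{a(|y|-R/2)}.$$

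We take $\Lambda_0$ so large that $Z:=\{|y|\le K|x_*|+M+2\}$ lies in $Q$ and $\omega_k\le\eta^{K+5}$ on $Z$ for all $k\le K$. Then

$$\omega_k\le2\eta\delta_j\quad\text{on }Z,\qquad0\le j,k\le K. \tag{A.2}$$

We prove the following statements by induction on $k\le K$.

(I1) There is a smallest index $j$ with $x_j\notin\mathcal A_k$, and $j\le k$.

(I2) With this $j$, we have $\varepsilon_k+d_k\le\eta^{-3/2}\delta_j$ at every $x_i\in\mathcal A_k$.

(I3) Every $y\in\mathcal A_k\cup\bar{\mathcal A}$ off the chain satisfies $\max(1,|r_k(y)|)\le\omega_k(y)$.

For $k=0$ we have $\mathcal A_0=\emptyset$, so (I1) and (I2) hold. In (I3), the point $y$ lies outside $Q$ by (C2). Then (C3) gives $\max(1,|r_0(y)|)\le|\bar g(y)|\le\omega_0(y)$.

Now assume (I1)–(I3) for some $k<K$.

*Step 1: size of the error.* Lemma 2.1 and (C1) give

$$r_k(x_j)=\delta_j\bar p(x_j)=\delta_j\nu_j+O(\eta\delta_j).$$

At any other $x_i\notin\mathcal A_k$ we have $i>j$, and so $|r_k|=\delta_i\le4\eta\delta_j$. At $x_i\in\mathcal A_k$, (2.4b) and (I2) give $|r_k|\le\eta^{-3}\delta_j^2\le2\eta\delta_j$. Off the chain, $|r_k|\le\omega_k$ by (I3), because $r_k$ vanishes outside $\mathcal A_k\cup\bar{\mathcal A}$.

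Thus $|r_k|\le\delta_j+\omega_k$ everywhere. By (2.6), the errors $\psi_m:=S^m(w_k)-\bar u$ satisfy

$$|\nabla\psi_m|\le C_1(\delta_j+\omega_k),\qquad0\le m\le M. \tag{A.3}$$

*Step 2: the Newton step.* Put $\chi_i:=\mathbf 1_{\mathcal A_k}(x_i)$ and $t_i:=\langle b_i,\psi_0\rangle$. At $x_i\in\mathcal A_k$, (C1) and (I2) imply $A_k=I-\nu_i\nu_i^\top+O(\eta)$. Off the chain, $A_k\ne I$ only where $\omega_k\ge1$, and there $|(A_k-I)\nabla\psi_0|\le C\omega_k$ by (A.3). Therefore (2.3) can be written as

$$H^\circ\psi_0=-\kappa\delta_jb_j+\kappa\sum_{l=0}^K\chi_lt_lb_l+\nabla^\top q,\qquad|q|\le C(\eta\delta_j+\omega_k), \tag{A.4}$$

with a bounded field $q$.

We apply $(H^\circ)^{-1}$ and pair with $b_i$. By Lemma 2.2 and (A.2), the last term contributes $O(\eta\delta_j)$. Let $t^*:=\max_{l\ne j}|t_l|$. Since $\chi_j=0$, (4.1) gives, for $i\ne j$,

$$\big|(1-\chi_i\Gamma(0))t_i+s^{i+j}\Gamma(x_i-x_j)\delta_j\big|\le\tfrac14(1-\Gamma(0))t^*+C\eta\delta_j. \tag{A.5}$$

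First choose $i\ne j$ with $|t_i|=t^*$. As $|\Gamma(x_i-x_j)|\le\beta$, we obtain

$$\tfrac14(1-\Gamma(0))t^*\le\tfrac13(\beta+C\eta)\delta_j.$$

Next take $i=j+1$, for which $s^{i+j}\Gamma(x_i-x_j)=\beta$. For small $\eta$, (A.5) yields

$$(1-\chi_i\Gamma(0))\,t_i\le-\tfrac12\beta\delta_j,\qquad i=j+1. \tag{A.6}$$

*Step 3: the gradient steps.* Keep $i=j+1$, and let $D_m:=\{|y-x_i|\le M+2-m\}\subset Z$. Since $|x_*|\ge M+4$, equation (A.4) reduces on $D_0$ to

$$H^\circ\psi_0=\kappa\chi_it_ib_i+O(\eta\delta_j).$$

Put $T:=I-\tau H^\circ$. From $T^m\psi_0=\psi_0-\tau\sum_{l<m}T^lH^\circ\psi_0$ we obtain, for $m\le M$,

$$\langle b_i,T^m\psi_0\rangle=(1-\chi_i\Gamma_m)t_i+O(\eta\delta_j),\qquad\Gamma_m:=\kappa\tau\sum_{l<m}\langle b_i,T^lb_i\rangle.$$

The operator $T$ is positive semidefinite and $\tau\sum_{l\ge0}T^l=(H^\circ)^{-1}$. Hence $0\le\Gamma_m\le\Gamma(0)$. As $t_i<0$, (A.6) implies

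$$\langle b_i,T^m\psi_0\rangle\le-\tfrac12\beta\delta_j+C\eta\delta_j. \tag{A.7}$$

We claim that $\psi_m=T^m\psi_0+O(\eta\delta_j)$ on $D_m$ for all $m\le M$. This is clear for $m=0$. If it holds for some $m$, then (C1), (A.1)–(A.3), and (A.7) give

$$\begin{aligned}|\bar g(x_i)+\nabla\psi_m(x_i)|^2&=1+2\langle b_i,\psi_m\rangle+O(\eta\delta_j)\\&\le1-\beta\delta_j+C\eta\delta_j<1.\end{aligned} \tag{A.8}$$

At the other points of $D_0$, both $\bar g$ and $\bar g+\nabla\psi_m$ lie in the open unit disc, by (C2), (A.2), and (A.3). Thus

$$P(\bar g+\nabla\psi_m)-\bar p=\nabla\psi_m+O(\delta_i)\quad\text{on }D_0.$$

For $m<M$ it follows that $\psi_{m+1}=T\psi_m+O(\eta\delta_j)$ on $D_1$, which proves the claim for $m+1$. There are only $M$ such steps, so the constants remain of the admitted type.

For $m=M$, (A.8) states that $x_{j+1}\notin\mathcal A_{k+1}$. Hence (I1) holds for $k+1$ with an index $j'\le j+1$.

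*Step 4: the remaining statements.* At every chain pixel, (2.4c), (I2), and (A.1)–(A.3) give, for small $\eta$,

$$\varepsilon_{k+1}+d_{k+1}\le C\delta_j+C\eta^{-3}\delta_j^2\le C\delta_j\le4C\eta^{-1}\delta_{j'}\le\eta^{-3/2}\delta_{j'}.$$

This is (I2) for $k+1$.

Finally, let $y\in\mathcal A_{k+1}\cup\bar{\mathcal A}$ lie off the chain. We may assume $C_1\delta_j\le1/20$. If $y\notin Q$, then $\omega_k(y)\ge1$. If $y\in Q$, then $\varepsilon_{k+1}(y)\ge0.1$ by (C2), and (A.3) gives $\omega_k(y)\ge1/(20C_1)$. In both cases $\omega_{k+1}(y)\ge1$ and $\omega_k(y)\ge\delta_j$. Consequently,

$$|r_{k+1}(y)|\le2\varepsilon_{k+1}(y)\le4C_1\omega_k(y)\le\omega_{k+1}(y).$$

This proves (I3) for $k+1$ and completes the induction. All chain pixels belong to $\bar{\mathcal A}$, so the lemma follows from (I1). ∎
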